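# Lifting Clarke subdifferentials to spectral mappings in Euclidean Jordan algebras: one element always lifts, and sometimes only one

Claude

*Autonomous unpublished manuscript*

**Abstract**

A locally Lipschitz symmetric mapping $g$ of $\mathbb R^r$ generates a spectral mapping $G$ in every Euclidean Jordan algebra of rank $r$. Baes proposed to obtain elements of the Clarke subdifferential of $G$ by inserting those of $g$ into the formula for the Jacobian of $G$. We prove that, at every point, at least one element lifts correctly in this way, simultaneously in all algebras of rank $r$. This is optimal: at the origin of a simple algebra of rank at least two, exactly one element may lift although the subdifferential of $g$ has nonempty interior. We also show that every such $g$ has a smoothing that is Jacobian consistent for $G$, whereas in those simple algebras a single semialgebraic $g$ makes all symmetric mollifiers inconsistent.

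**Keywords:** Euclidean Jordan algebras, spectral mappings, Clarke subdifferential, smoothing.

**AMS Classification:** 49J52, 17C20, 90C33

## 1 Introduction

Newton's method for a non-smooth equation $G(u)=0$ needs a linear operator to stand in for the missing derivative. When $G$ is locally Lipschitz, the limits of its Jacobians along sequences tending to $u$ form the *Bouligand subdifferential* $\partial_BG(u)$. Their convex hull is the *Clarke subdifferential* $\partial_CG(u)$. One element of this set suffices to take a step of the method of Qi and Sun [QS93].

In conic optimization, $G$ is often a *spectral mapping*: it applies a symmetric mapping $g$ to the eigenvalues $\lambda(u)$ of its argument. For real-valued spectral functions, subgradients can be read off from those of the generating function [LT20]. Baes [Bae08] proposed a similar rule for mappings: replace $g'(\lambda(u))$ by a matrix $A$ in the formula for $G'(u)$. We call the result a *lift* of $A$. His Theorem 3.1 asserts that the lifts of $\partial_Bg(\lambda(u))$ make up $\partial_BG(u)$. His Proposition 4.1 offers the lifts of $\partial_Cg(\lambda(u))$ as a lower approximation of $\partial_CG(u)$.

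The exact formulas for projections onto symmetric cones [MS06, KTX09] contain operators that are not lifts, so the asserted equality cannot hold in general. They do not contradict the lower approximation, which is the half that Newton's method needs. If $g$ acts coordinatewise, valid lifts are easy to find (cf. [KSX08]): one shifts each multiple eigenvalue, as a whole, to a point where the scalar function is differentiable. A general $g$, however, may be non-differentiable at every point with a repeated coordinate. Ding, Sun, Sun and Toh [DSST20] treat general spectral operators of matrices, and reduce their subdifferentials to those of the directional derivative under additional differentiability assumptions. We know of no earlier result that provides even one valid lift for every $g$.

This note determines how much of the lower approximation is true. In Section 3, we prove that some element of $\partial_Cg(\lambda(u))$ always lifts into $\partial_CG(u)$. It is a limit of averages of $g'$ against a negative power of the Vandermonde determinant. We deduce that $g$ has one smoothing that is *Jacobian consistent*, a notion due to Chen, Qi and Sun [CQS98], in all algebras of rank $r$.

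The remaining results concern simple algebras of rank at least two. In Section 4, we show that no second element is guaranteed, that the first cannot be located from $\partial_Bg$ alone, and that mollification can miss it. In Section 5, we show that our weight is forced in rank at least three, among symmetric averages over the sphere. We also show that our logarithmic error bound has the right order at points with two multiple eigenvalues.

## 2 Preliminaries on spectral mappings in Euclidean Jordan algebras

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r\ge2$, with unit $e$ and inner product $\mathrm{tr}(uv)$; see [FK94]. We write $L(u)$ for multiplication by $u$, and $Q_{u,v}=L(u)L(v)+L(v)L(u)-L(uv)$. If $c=(c_1,\dots,c_r)$ is a Jordan frame and $i\ne j$, then $2Q_{c_i,c_j}$ is the orthogonal projector onto the Peirce space $\mathcal J_{ij}$. We call $c$ a *frame of $u$* if $u=\sum_i\lambda_i(u)c_i$. Linear operators carry the operator norm, and $\mathrm{Tr}$ denotes their trace.

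Throughout, $g:\mathbb R^r\to\mathbb R^r$ is locally Lipschitz and *symmetric*, that is, $g(Px)=Pg(x)$ for every permutation matrix $P$. It generates $G(\sum_ix_ic_i):=\sum_ig_i(x)c_i$.

Fix $\lambda\in\mathbb R^r$. Its equal coordinates split $\{1,\dots,r\}$ into blocks. Let $W$ be the group of permutations fixing $\lambda$, and $F$ the space of vectors fixed by $W$. A mapping defined near $\lambda$ that commutes with $W$ can be cut off and extended to a symmetric mapping.

The index $\alpha\geq 1$ runs over the blocks $M_\alpha$ of size $m_\alpha\ge2$. Let $H_\alpha$ be the space of vectors supported on $M_\alpha$ with zero sum; its dimension is $n_\alpha:=m_\alpha-1$. The orthogonal projectors $\Pi_0$ onto $F$ and $\Pi_\alpha$ onto $H_\alpha$ add up to $I$.

A *pair* $(A,\omega)$ consists of an $r\times r$ matrix and numbers $\omega_{ij}=\omega_{ji}$ for $i\ne j$. Its norm is the largest of $\|A\|$ and the $|\omega_{ij}|$. This norm bounds that of the operator
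$$T_c(A,\omega)h:=\sum_{i,j}A_{ij}\mathrm{tr}(c_jh)c_i+\sum_{i\ne j}\omega_{ij}Q_{c_i,c_j}h.$$
The *lift* of $A$ at $\lambda$ is $\Lambda_c(A):=T_c(A,\omega^A)$, where
$$\omega^A_{ij}:=\begin{cases}(A_{ii}+A_{jj}-A_{ij}-A_{ji})/2&\text{if }\lambda_i=\lambda_j,\\ (g_i(\lambda)-g_j(\lambda))/(\lambda_i-\lambda_j)&\text{otherwise.}\end{cases}$$
This is formula (2) of [Bae08]. With $\lambda=\lambda(u)$, we say that $A$ *lifts at $u$* if $\Lambda_c(A)\in\partial_CG(u)$ for some frame $c$ of $u$.

**Theorem 2.1 (Proposition 4.5.1 in [Bae06], Theorem 51 in [Bae07])** *The mapping $G$ is locally Lipschitz. If $g$ is differentiable at $\lambda(u)$, then $G$ is differentiable at $u$, and $G'(u)=\Lambda_c(g'(\lambda(u)))$ for every frame $c$ of $u$.*

For almost every $x$, define the pair
$$jg(x):=\left(g'(x),\Big(\frac{g_i(x)-g_k(x)}{x_i-x_k}\Big)_{i\ne k}\right).$$
It is locally bounded, as one sees by comparing $x$ with its image under a transposition. Let $K_g(x,\delta)$ be the closed convex hull of the essential range of $jg$ on the open ball of center $x$ and radius $\delta$. As $\delta\downarrow0$, these compact sets decrease to a set $K_g(x)$. A countable base of balls shows that $jg(x)\in K_g(x)$ almost everywhere.

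**Lemma 2.2** *With $\lambda=\lambda(u)$ and $c$ ranging over the frames of $u$,*
$$\partial_CG(u)=\mathrm{conv}\bigcup_cT_c(K_g(\lambda)),\qquad \partial_Cg(\lambda)=\{A:(A,\omega)\in K_g(\lambda)\text{ for some }\omega\}.$$

**Proof**

The operator $T_c(jg(x))$ is the Jacobian of $G$ at $\sum_ix_ic_i$. Its distance to $\partial_CG(u)$ therefore tends to zero as $x\to\lambda$. This gives the inclusion $\supseteq$.

Conversely, a null set may be discarded in the definition of $\partial_C$ [War81, FP87]. The elements with a multiple eigenvalue form a null set, outside which the eigenvalue map is a smooth submersion. Hence $G'(v)\in T_{c}(K_g(\lambda(v)))$ for almost every $v$, where $c$ is the frame of $v$. As $v\to u$, these frames accumulate at frames of $u$, and the pairs accumulate in $K_g(\lambda)$. The same argument in $\mathbb R^r$ gives the second formula. ■

Our examples rely on a few linear functionals. Suppose that $\mathcal J$ is simple, so that the spaces $\mathcal J_{ij}$ have a common dimension $d\ge1$. The idempotent $e_\alpha=\sum_{i\in M_\alpha}c_i$ does not depend on the frame of $u$. Let $\hat\Pi_\alpha$ be the orthogonal projector onto $\{h:e_\alpha h=h,\ \mathrm{tr}\,h=0\}$. This space has dimension $N_\alpha=n_\alpha(1+dm_\alpha/2)$, so $\theta_\alpha:=n_\alpha/N_\alpha\le1/2$.

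For matrices $A$ and operators $V$ on $\mathcal J$, put
$$b_\alpha(A):=\mathrm{Tr}(\Pi_\alpha A)/n_\alpha,\qquad b_\alpha(V):=\mathrm{Tr}(\hat\Pi_\alpha V)/N_\alpha.$$
Both functionals have norm one. Let $\bar\omega_\alpha$ be the mean of $\omega_{ij}$ over $i\neq j$ in $M_\alpha$. For $\omega^A$, this mean equals $b_\alpha(A)$. The Peirce decomposition then gives
$$b_\alpha(T_c(A,\omega))=\theta_\alpha b_\alpha(A)+(1-\theta_\alpha)\bar\omega_\alpha,\qquad b_\alpha(\Lambda_c(A))=b_\alpha(A).\tag{1}$$

Finally, for $0<\eta<1$ we fix a smooth $\chi_\eta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|t\chi_\eta'(t)|+|t^2\chi_\eta''(t)|\le\eta$. A slowly varying function of $\ln t$ will do.

## 3 A matrix that always lifts

By Lemma 2.2, it suffices to find in $K_g(\lambda)$ a pair of the form $(A,\omega^A)$. So we look for a measure under which derivatives and divided differences have the same mean.

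**Lemma 3.1** *Let $m\ge2$, let $H=\{y\in\mathbb R^m:\sum_iy_i=0\}$, and put*
$$\mu(y):=\prod_{i<j}|y_i-y_j|^{-2/m}.$$
*The integral $Z$ of $\mu$ over the unit sphere of $H$ is finite. Let $\gamma$ be a symmetric $\ell$-Lipschitz mapping from the ball $\{y\in H:|y|\le\rho\}$ to $H$, and let $0<\varepsilon<1$. Then the mean of*
$$D\gamma:=\operatorname{div}\gamma-\frac2m\sum_{i<j}\frac{\gamma_i-\gamma_j}{y_i-y_j}$$
*with respect to $\mu\,dy$ on $\{\varepsilon\rho\le|y|\le\rho\}$ has absolute value at most $2\ell/\ln(1/\varepsilon)$.*

The exponent is classical. It marks the first pole of Mehta's integral [FW08], and $D$ is the Dunkl divergence at the singular parameter $-1/m$ of [DJO94].

**Proof**

Put $n=m-1$. By symmetry, assume $y_1>\dots>y_m$. Fix one of the finitely many orderings $t_1\le\dots\le t_n$ of the consecutive gaps, and normalize $t_n=1$ by homogeneity. For $k<n$, substitute $z_k=t_k/t_{k+1}\in(0,1]$. The Jacobian of this substitution is $\prod_k z_k^{k-1}$.

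Each difference $y_i-y_j$ is at least the largest gap it contains. At most $k(k+1)/2$ differences contain only gaps among $t_1,\dots,t_k$. Hence $\Delta:=\prod_{i<j}|y_i-y_j|\ge\prod_{k<n}z_k^{k(k+1)/2}$, and
$$Z\le C_m\prod_{k<n}\int_0^1z^{\,k-1-k(k+1)/m}\,dz<\infty,$$
because $k+1<m$.

For $\delta>0$, the smooth weight $\mu_\delta=(\Delta^2+\delta)^{-1/m}\le\mu$ satisfies
$$\operatorname{div}(\mu_\delta\gamma)=\mu_\delta\Big(\operatorname{div}\gamma-\frac2m\,\frac{\Delta^2}{\Delta^2+\delta}\sum_{i<j}\frac{\gamma_i-\gamma_j}{y_i-y_j}\Big).$$
The bracket is bounded uniformly in $\delta$. Apply the divergence theorem and let $\delta\downarrow0$. By dominated convergence, $\int\mu\,D\gamma$ is the difference of the fluxes of $\mu\gamma$ through the two boundary spheres.

Symmetry forces $\gamma(0)=0$, so $|\gamma(y)|\le\ell|y|$. Since $\mu$ is homogeneous of degree $-n$, each flux is at most $\ell Z$ in absolute value, while the annulus has mass $Z\ln(1/\varepsilon)$. ■

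Let $\mu_\alpha$ be the weight of Lemma 3.1 on $H_\alpha$. Define
$$\Omega_{\rho,\varepsilon}:=\{x:\ |\Pi_0x-\lambda|\le\rho,\quad \varepsilon\rho\le|\Pi_\alpha x|\le\rho\ \text{ for all }\alpha\}.$$
Let $\nu_{\rho,\varepsilon}$ be the probability measure on this set with density proportional to $\prod_\alpha\mu_\alpha(\Pi_\alpha x)$, and put $A_{\rho,\varepsilon}:=\int g'\,d\nu_{\rho,\varepsilon}$.

**Theorem 3.2** *For every locally Lipschitz symmetric $g$ and every $\lambda$, there is a matrix $A$ commuting with $W$ such that $(A,\omega^A)\in K_g(\lambda)$. Consequently,*
$$A\in\partial_Cg(\lambda)\quad\text{and}\quad\Lambda_c(A)\in\partial_CG(u)$$
*in every Euclidean Jordan algebra of rank $r$, for every $u$ with $\lambda(u)=\lambda$ and every frame $c$ of $u$. Moreover, if $g$ is $\ell$-Lipschitz near $\lambda$ and $0<\varepsilon<1$, then*
$$\limsup_{\rho\downarrow0}\ \mathrm{dist}\big(\Lambda_c(A_{\rho,\varepsilon}),\partial_CG(u)\big)\le\frac{2\ell}{\ln(1/\varepsilon)}.\tag{2}$$

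**Proof**

Write $(B,\omega):=\int jg\,d\nu_{\rho,\varepsilon}$, so that $B=A_{\rho,\varepsilon}$. This pair belongs to $K_g(\lambda,2r\rho)$, so its distance to $K_g(\lambda)$ tends to zero with $\rho$. We compare $\omega$ with $\omega^B$.

If $\lambda_i\ne\lambda_j$, then $\omega_{ij}-\omega^B_{ij}\to0$ by continuity of $g$.

The measure is $W$-invariant, and $g'(Px)=Pg'(x)P^T$. Thus $B$ commutes with $W$, and both $\omega_{ij}$ and $\omega^B_{ij}$ are constant over $i\ne j$ in $M_\alpha$. For these indices, $\omega^B_{ij}-\omega_{ij}=b_\alpha(B)-\bar\omega_\alpha$.

Now freeze all components of $x$ except $y=\Pi_\alpha x$, and put $\gamma(y)=\Pi_\alpha g(x)$. Then $D\gamma$ is the value of $n_\alpha(b_\alpha-\bar\omega_\alpha)$ at the pair $jg(x)$. For small $\rho$, Lemma 3.1 and Fubini's theorem give
$$|b_\alpha(B)-\bar\omega_\alpha|\le\frac{2\ell}{n_\alpha\ln(1/\varepsilon)}.$$
Therefore $\limsup_{\rho\downarrow0}\mathrm{dist}((B,\omega^B),K_g(\lambda))\le2\ell/\ln(1/\varepsilon)$. We obtain $A$ by taking accumulation points, first as $\rho\downarrow0$ and then as $\varepsilon\downarrow0$. Lemma 2.2 gives the other assertions. ■

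The construction of $A$ only uses that $g$ commutes with $W$ near $\lambda$. This allows us to choose such matrices coherently at all points.

**Theorem 3.3** *Every locally Lipschitz symmetric $g$ is a uniform limit of $C^\infty$ symmetric mappings $g^{(k)}$ with the following property. In every Euclidean Jordan algebra of rank $r$, the generated mappings $G^{(k)}$ satisfy*
$$\mathrm{dist}\big((G^{(k)})'(u_k),\partial_CG(u)\big)\to0\quad\text{whenever }u_k\to u.$$

**Proof**

Say that $f$ is *$\delta$-adapted* to $g$ on an open set if, almost everywhere on that set,
$$|f(x)-g(x)|\le\delta\quad\text{and}\quad\mathrm{dist}(jf(x),K_g(x,\delta))\le\delta.$$
The tolerances of successive approximations add up. We will use the product rule $j(\varphi f)=\varphi\,jf+(f\nabla\varphi^T,0)$ for scalar functions $\varphi$.

*Local step.* Fix $\lambda$ and a small open ball $U$ around it. We require that coordinates from different blocks stay distinct on the closure of the doubled ball $2U$, and that distinct permuted copies of $U$ be disjoint. Given $\delta>0$, we construct a mapping that commutes with $W$, is $\delta$-adapted to $g$ on $U$, and is smooth near $F\cap U$.

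First let $f(x)=\int_Fg(x-z)\kappa(z)\,dz$, where $\kappa$ is a smooth probability density on $F$ supported near $0$. Almost everywhere, $f'$ and the divided differences of $f$ within blocks are the $\kappa$-averages of those of $g$. On $2U$, the other divided differences are uniformly close to such averages. For a small enough support, $f$ is therefore $(\delta/2)$-adapted to $g$ on $2U$.

The restriction $f|_F$ is smooth with values in $F$. The partial derivative of $f$ along $F$, which we write $f'\Pi_0$, exists and is continuous everywhere.

For $z\in F\cap\bar U$ and $\beta=(\beta_\alpha)$, let $p(z,\beta)$ be the pair $(A,\omega^A)$, computed for $f$ at $z$, with
$$A=f'(z)\Pi_0+\sum_\alpha\beta_\alpha\Pi_\alpha.$$
A matrix commuting with $W$ acts as a scalar on each $H_\alpha$. By Theorem 3.2 and the continuity of $f'\Pi_0$, there are uniformly bounded $\beta(z)$ with $p(z,\beta(z))\in K_f(z)$.

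The function $p$ is continuous, and affine in $\beta$. Given $\delta'>0$, combine finitely many values $\beta(z_i)$ by a fine partition of unity on $F$. This gives a smooth $\tilde\beta$ such that $p(z,\tilde\beta(z))$ lies within $\delta'$ of $K_f(z,\delta')$ for all $z\in F\cap\bar U$.

Write $x=z+y$ with $z=\Pi_0x$, and put
$$f_0(x)=f(z)+\sum_\alpha\tilde\beta_\alpha(z)\Pi_\alpha y,\qquad \tilde f=f+\chi_\eta(|y|)(f_0-f).$$
The mapping $f_0$ is smooth and commutes with $W$. We have $|f_0-f|\le C|y|$, and $jf_0(z+y)\to p(z,\tilde\beta(z))$ uniformly as $y\to0$. By the product rule,
$$j\tilde f=(1-\chi_\eta)\,jf+\chi_\eta\,jf_0+O(\eta).$$
Taking $\delta'$ and then $\eta$ small enough, $\tilde f$ has the required properties.

*Global step.* Let $X_s$ be the closed set of points with at most $s$ distinct coordinates, so that $X_0=\emptyset$ and $X_r=\mathbb R^r$. Suppose that $g$ is smooth on a symmetric open set $O\supseteq X_{s-1}$, and put $U_0=O\cup(\mathbb R^r\setminus X_s)$. A point outside $U_0$ has exactly $s$ distinct coordinates, and its ball $U$ satisfies $U\cap X_s=U\cap F$.

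Choose a locally finite smooth partition of unity $(\varphi_i)_{i\ge0}$ by permutation-invariant functions. We require that $\varphi_0$ be supported in $U_0$, and that each other $\varphi_i$ have compact support in the permuted copies of one such ball. For $i\ge1$, let $f_i$ be given by the local step with tolerance $2^{-i}\delta/(1+\max|\nabla\varphi_i|)$, extended by symmetry. The mapping
$$g+\sum_{i\ge1}\varphi_i(f_i-g)=\varphi_0g+\sum_{i\ge1}\varphi_if_i$$
is symmetric and smooth near $X_s$. By the product rule, it is $\delta$-adapted to $g$. Repeating this for $s=1,\dots,r$ yields a smooth symmetric $g^{(k)}$ that is $(1/k)$-adapted to the original $g$ on $\mathbb R^r$.

The pair $jg^{(k)}$ extends continuously to $\mathbb R^r$. Its value at $\lambda(u_k)$ lies within $1/k$ of $K_g(\lambda(u_k),2/k)$, so these values accumulate in $K_g(\lambda(u))$. Frames of $u_k$ accumulate at frames of $u$. Theorem 2.1 and Lemma 2.2 conclude the proof. ■

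## 4 Limits of the lower approximation

In this section, $\mathcal J$ is simple of rank $r\ge2$, and $u=0$. There is a single block, so we drop the index $\alpha$; in particular $n=r-1$. We also use $a(A):=\mathbf 1^TA\mathbf 1/r$ and $a(V):=\mathrm{tr}(Ve)/r$, which satisfy $a(T_c(A,\omega))=a(A)$.

Bartl and Fabian [BF21] showed that every nonempty compact convex set of matrices is a Clarke Jacobian. We need a symmetric variant that also controls the divided differences.

**Lemma 4.1** *Let $\mathcal C$ be a compact convex set of $r\times r$ matrices, invariant under conjugation by permutations. Let $A_0\in\mathcal C$ commute with all permutations. There is a Lipschitz symmetric $g$ with*
$$g(0)=0,\qquad\partial_Bg(0)=\mathcal C,\qquad K_g(0)=\mathcal C\times\{\omega^{A_0}\}.$$
*If all matrices in $\mathcal C$ are self-adjoint, $g$ can be chosen to be a gradient.*

**Proof**

Choose matrices $A_0+B_k\in\mathcal C$ that accumulate at every point of $\mathcal C$. Put $\eta_k=4^{-k}$ and $\phi_k(y)=\chi_{\eta_k}(|y|)B_ky$. In the self-adjoint case, take instead for $\phi_k$ the gradient of $\chi_{\eta_k}(|y|)\,y^TB_ky/2$. In both cases,
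$$|\phi_k|=O(\eta_k),\qquad\phi_k'=\chi_{\eta_k}B_k+O(\eta_k),\qquad\phi_k'(0)=B_k.$$
With $p_k=2^{-k}(1,2,\dots,r)^T$, define
$$g(x)=A_0x+\sum_{k\ge k_0}\sum_PP\,\phi_k(P^Tx-p_k).$$
For large $k_0$, the terms of the sum are supported in disjoint balls. On a ball of index $k$, the Jacobian $g'$ lies within $O(\eta_k)$ of $\mathcal C$. The coordinates of $x$ differ there by at least $2^{-k-1}$, so the divided differences equal $\omega^{A_0}_{ij}+O(2^{-k})$. Outside the balls, $jg=(A_0,\omega^{A_0})$. Finally, $g'(p_k)=A_0+B_k$ and $g'(0)=A_0$. ■

**Theorem 4.2** *For each $r\ge2$, there are Lipschitz symmetric mappings with the following properties at the origin of every simple algebra of rank $r$.*

1. *The set $\partial_Cg(0)$ has nonempty interior, and exactly one of its elements lifts. There is also a gradient with this property, the interior being taken among self-adjoint matrices.*
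2. *For $t\in[-1,1]$, there are gradients $g_t$ with $g_t(0)=0$ and $\partial_Bg_t(0)=\{sI:|s|\le1\}$, for which $tI$ is the only element that lifts. The sets $\partial_CG_t(0)$ are pairwise disjoint.*
3. *The mapping $g$ is a gradient, and no element of $\partial_Bg(0)$ lifts.*

**Proof**

(1) Apply Lemma 4.1 with $A_0=0$ and
$$\mathcal C=\{t(I+E):0\le t\le1,\ \|E\|\le1/6\},$$
or with the self-adjoint matrices in this set. The matrix $0$ lifts by Lemma 2.2.

For $A=t(I+E)$, both $a(A)$ and $b(A)$ lie in $[5t/6,7t/6]$. By (1),
$$b(T_c(A,0))=\theta b(A)\le\tfrac7{12}t\le\tfrac7{10}a(A).$$
Hence $b\le\frac7{10}a$ on $\partial_CG(0)$. If $t>0$, every lift of $A$ satisfies $b\ge\frac57a>\frac7{10}a$.

(2) Apply Lemma 4.1 with $\mathcal C=\{sI:|s|\le1\}$ and $A_0=tI$. By (1), the functional $b-\theta a$ equals $(1-\theta)t$ on all of $\partial_CG_t(0)$. Its value at the lift of $sI$ is $(1-\theta)s$.

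(3) Put $\eta=1/(8n)$ and $q=(1+\eta)/(1-\eta)$. Let $\phi$ interpolate linearly the values $\phi(q^k)=(-1)^k\eta q^k$ for $k\in\mathbb Z$, with $\phi(0)=0$. Its slopes are $\pm1$, and $\beta(\rho):=\phi(\rho)/\rho$ oscillates between $-\eta$ and $\eta$.

With $y=\Pi x$, let $g(x)=\beta(|y|)y$. This is the gradient of $\int_0^{|y|}\phi$. It is differentiable exactly where $|y|$ is neither zero nor an integer power of $q$. At these points,
$$b(g')=\beta+(\phi'-\beta)/n,$$
and all divided differences equal $\beta$. Thus $|b|\ge1/n-\eta=7/(8n)$ on $\partial_Bg(0)$. On the other hand, (1) gives $|b|\le\theta/n+\eta\le5/(8n)$ on $\partial_CG(0)$. ■

Part 1 shows that Theorem 3.2 cannot promise a second matrix. By part 2, a lower approximation of $\partial_CG(u)$ that depends only on $u$, $g(\lambda(u))$ and $\partial_Bg(\lambda(u))$ must sometimes be empty. For $t\ne0$, part 2 also refutes the closing claim of [Bae08] that $0\in\partial_Cg(\lambda(u))$ is equivalent to $0\in\partial_CG(u)$. In part 3, the two sets identified in Theorem 3.1 of [Bae08] are disjoint.

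A standard way to smooth $G$ is to mollify $g$; for instance, Steklov averages of $g$ are used in [DSST20]. No mollifier can replace the construction of Theorem 3.3, even for semialgebraic mappings.

**Theorem 4.3** *For each $r\ge2$, there is a Lipschitz, symmetric, semialgebraic and positively homogeneous $g$ with the following property. Let $\kappa$ be any permutation-invariant probability density on $\mathbb R^r$ with a finite first moment. Let $G_\varepsilon$ be generated by $g_\varepsilon(x)=\int g(x-\varepsilon z)\kappa(z)\,dz$ in a simple algebra of rank $r$. Then $G_\varepsilon'(0)$ is independent of $\varepsilon>0$ and lies outside $\partial_CG(0)$.*

**Proof**

Write $x=t\mathbf 1/\sqrt r+y$ with $y=\Pi x$, and put $\rho=|y|$ and $R=|x|$. Define $g(0)=0$ and
$$g(x)=-\Big(\frac{\rho t}{R}+\frac{\rho t^3}{2nR^3}\Big)\frac{\mathbf 1}{\sqrt r}+\beta y,\qquad\beta:=\frac{\rho^3}{R^3}.$$
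This mapping is homogeneous of degree one and locally Lipschitz off the origin, hence Lipschitz.

Put $\psi:=\rho\,\partial_\rho\beta=3\rho^3t^2/R^5$. Then $\partial_t(\rho t/R)=\beta$ and $\partial_t(\rho t^3/R^3)=\psi$. Almost everywhere, therefore,
$$a(g')=-\beta-\frac{\psi}{2n},\qquad b(g')=\beta+\frac\psi n,\qquad\omega_{ij}=\beta.$$
By (1), $(a+b)(T_c(jg))=(\theta-\frac12)\psi/n\le0$. Hence $a+b\le0$ on $\partial_CG(0)$.

The mapping $g_\varepsilon$ is symmetric and $C^1$. By homogeneity, $g_\varepsilon'(0)=\int g'(-z)\kappa(z)\,dz$. Its lift is $G_\varepsilon'(0)$, and
$$(a+b)(G_\varepsilon'(0))=\frac1{2n}\int\psi\,\kappa>0,$$
because $\psi>0$ almost everywhere. ■

## 5 Towards a formula for the matrix that lifts

The measure $\nu_{\rho,\varepsilon}$ has two inconvenient features. Its density is unbounded when an eigenvalue has multiplicity at least three. Also, the bound (2) requires a ratio of radii that is exponential in the inverse of the accuracy. We examine these features in turn.

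Let $S$ be the unit sphere of $H=\{y\in\mathbb R^r:\sum_iy_i=0\}$, with surface measure $\sigma$. We use $\mu$, $Z$ and $D$ from Lemma 3.1 with $m=r$, and $\Pi$, $b$, $\theta$ as in Section 4. Let $\mathcal H$ be the class of symmetric mappings $g(x)=\gamma(\Pi x)$, where $\gamma:H\to H$ is positively homogeneous of degree one and smooth off the origin.

**Theorem 5.1** *Let $\mathcal J$ be simple of rank $r\ge3$, and let $\nu$ be a permutation-invariant Borel probability measure on $S$. The matrix $\int g'\,d\nu$ lifts at $0$ for every $g\in\mathcal H$ if and only if*
$$d\nu=Z^{-1}\prod_{i<j}|y_i-y_j|^{-2/r}\,d\sigma.$$

**Proof**

For this measure, homogeneity gives $\int g'\,d\nu=A_{\rho,\varepsilon}$ for all $\rho$ and $\varepsilon$. Sufficiency follows from (2).

Conversely, suppose that $\nu$ has the lifting property, and let $g\in\mathcal H$. Since $\gamma_i-\gamma_j$ vanishes where $y_i=y_j$, the divided differences extend smoothly to $H\setminus\{0\}$. So $\varphi:=\theta b(g')+(1-\theta)\bar\omega$ is smooth, permutation-invariant and homogeneous of degree zero there.

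Replacing $\gamma$ by $\gamma-\varphi y$ keeps us in $\mathcal H$, and subtracts $\varphi$ from both $b(g')$ and $\bar\omega$. By (1), $b$ vanishes on the Clarke subdifferential at $0$ of the new spectral mapping. The lifting property gives $\int(b(g')-\varphi)\,d\nu=0$, that is,
$$\int D\gamma\,d\nu=0\quad\text{for all }g\in\mathcal H.\tag{3}$$

We first show that $\nu$ gives no mass to points with repeated coordinates. Let $\lambda\in S$ be such a point, with its associated $W$, $F$ and $\Pi_0$. Let $\xi\ge0$ be smooth, $W$-invariant and homogeneous of degree zero, supported in a narrow cone around $\lambda$, with $\xi(\lambda)>0$. Extend by symmetry the mapping
$$\gamma_\eta(y)=\xi(y)\,\chi_\eta\big(|y-\Pi_0y|/|y|\big)\,(y-\Pi_0y).$$
The functions $D\gamma_\eta$ are uniformly bounded. Inside the cone, they tend to zero off $F$ as $\eta\downarrow0$. On $F$, they equal
$$\xi\sum_\alpha n_\alpha(1-m_\alpha/r).$$
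The sum is positive, because a point of $S$ has at least two distinct coordinates. By (3) and dominated convergence, a neighborhood of $\lambda$ in $F\cap S$ is $\nu$-null. Countably many such sets cover the points with repeated coordinates.

Now let $X$ be a smooth tangent field with compact support in $S^+:=\{y\in S:y_1>\dots>y_r\}$. Extend $\gamma=X/\mu$ by homogeneity and symmetry. On $S^+$, we have $\mu D\gamma=\operatorname{div}(\mu\gamma)=\operatorname{div}_SX$. By (3), the measure $\mu^{-1}\nu$ has zero distributional gradient on the connected set $S^+$. It is therefore a multiple of $\sigma$ there, and symmetry finishes the proof. ■

At points with two multiple eigenvalues, the order of (2) cannot be improved on $\Omega_{\rho,\varepsilon}$, even with weights chosen after seeing $g$.

**Theorem 5.2** *Let $\mathcal J$ be simple of rank $r$, let $u$ have at least two distinct multiple eigenvalues, and let $0<\varepsilon\le\exp(-8r)$. There are a symmetric $g$, Lipschitz near $\lambda(u)$ with an absolute constant, and radii $\rho_k\downarrow0$ such that*
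$$\mathrm{dist}\big(\Lambda_c(A),\partial_CG(u)\big)\ge\frac1{8r\ln(1/\varepsilon)}$$
*for every $k$, every $A$ in the closed convex hull of $g'(\Omega_{\rho_k,\varepsilon})$, and every frame $c$ of $u$.*

**Proof**

Label two multiple blocks $1$ and $2$, and put $y_\alpha=\Pi_\alpha x$ and $L=\ln(1/\varepsilon)$. Define
$$R^2=|y_1|^2+|y_2|^2,\qquad v=\frac{|y_1|^2-|y_2|^2}{R^2},\qquad\tau=1-v^2,$$
$$\zeta(w)=2+\sin(w/L),\qquad\Psi=v\,\zeta(\ln R).$$
The Euler operators $\mathcal E_\alpha=y_\alpha\cdot\nabla$ commute. Near $\lambda(u)$, set
$$g=\beta_1y_1+\beta_2y_2,\qquad\beta_1=(1+\mathcal E_2/N_2)\Psi,\qquad\beta_2=(1+\mathcal E_1/N_1)\Psi,$$
with $g=0$ where $R=0$. Direct differentiation gives
$$\mathcal E_1\Psi=\tau\zeta+\tfrac12v(1+v)\zeta',\qquad\mathcal E_2\Psi=-\tau\zeta+\tfrac12v(1-v)\zeta',$$
$$\mathcal E_1\mathcal E_2\Psi=\tau v\big(2\zeta-\tfrac32\zeta'+\tfrac14\zeta''\big).$$
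In particular, $|\beta_\alpha|+R|\nabla\beta_\alpha|$ is bounded by an absolute constant, and so is the Lipschitz constant of $g$.

For $\alpha=1,2$, we have $b_\alpha(g')=\beta_\alpha+\mathcal E_\alpha\beta_\alpha/n_\alpha$ and $\bar\omega_\alpha=\beta_\alpha$. By (1),
$$b_1(T_c(jg))=(1+\mathcal E_1/N_1)(1+\mathcal E_2/N_2)\Psi=b_2(T_c(jg)).$$
Thus $b_1-b_2$ vanishes on $\partial_CG(u)$.

Put $p_\alpha=1/n_\alpha-1/N_\alpha\in[1/(2r),1]$, $p=\min(p_1,p_2)$ and $q=p_1/N_2-p_2/N_1$. Then
$$\begin{aligned}(b_1-b_2)(g')&=p_1\mathcal E_1\Psi-p_2\mathcal E_2\Psi+q\,\mathcal E_1\mathcal E_2\Psi\\&=(p_1+p_2)\tau\zeta+\tfrac12\zeta'\big[(p_1+p_2)v^2+(p_1-p_2)v\big]+q\tau v\big(2\zeta-\tfrac32\zeta'+\tfrac14\zeta''\big).\end{aligned}$$
Here $|q|\le\max(p_1,p_2)/2$. Since $|v|-v^2\le\tau$, the square bracket is at least $2pv^2-\tau$.

Take $\rho_k=\exp(-2\pi kL)/\sqrt2$, starting from a large $k$. On $\Omega_{\rho_k,\varepsilon}$, the number $(\ln R)/L$ lies in $[-2\pi k-1,-2\pi k]$. Hence $\zeta\ge1$, $1/(2L)\le\zeta'\le1/L$ and $|\zeta''|\le1/L$. As $L\ge8r\ge4/p$, we obtain
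$$(b_1-b_2)(g')\ge\tau\Big(p-\frac2L\Big)+\frac{pv^2}{2L}\ge\frac p{2L}\ge\frac1{4rL}.$$
This inequality passes to the closed convex hull and, by (1), to the lifts. The functional $b_1-b_2$ has norm at most $2$, which gives the claim. ■

We do not claim that (2) is sharp when $u$ has only one multiple eigenvalue.
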